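# Capacitated assortment and price optimization for customers with overlapping consideration sets: a sharp approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacitated assortment and price optimization under a mixture of logit models, with continuous prices, utilities linear in price, any number of segments, and arbitrary consideration sets. Suppose first that the segments differ only in their consideration sets and that the $n$ products share one price sensitivity. We give a polynomial-time algorithm with ratio $\ln\ln n+O(1)$. We also show that a ratio of $\ln\ln n-O(\ln\ln\ln n)$ is NP-hard to achieve, even for identical products and no capacity constraint. For a general mixture the algorithm has ratio $(1+o(1))\ln H$, where $H=\kappa(1+\Delta+\ln k)$. Here $\kappa$ is the ratio of the extreme price sensitivities, $\Delta$ is the largest difference between two segments' intercepts for the same product, and $k$ is the size of the largest consideration set. The leading term is optimal unless P = NP, provided that $\ln k$ exceeds a fixed power of $\ln H$.

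**Keywords:** Assortment optimization; Price optimization; Multinomial logit model; Consideration set; Hardness of approximation

## 1. Introduction and related literature

Most customers look at only part of a product line, and the parts examined by different customers usually overlap. At a car dealership, one visitor compares sedans, another compares SUVs, and a third compares hybrids of both body styles. Discounting a hybrid sedan to attract the first visitor also changes what the third one pays. The dealer must decide which vehicles to display in a limited space and what to charge for them. This is the Capacitated Assortment and Price Optimization Problem (CAPOP). Chen and Jiang [7] study it when each segment follows a multinomial logit (MNL) model and the consideration sets are disjoint. The segments then interact only through the display space, which can be allocated by dynamic programming.

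Beyond the disjoint case, approximation schemes rely on special structure or on having few segments. For fixed prices, Feldman and Topaloglu [10] treat nested consideration sets. Désir et al. [8] treat a constant number of segments and show that the problem is very hard to approximate otherwise; see also [2]. Logit pricing goes back to Hanson and Martin [13]. Van de Geer and den Boer [19] find near-optimal prices for a mixture in time exponential in the number of segments, assuming that price sensitivities do not depend on the segment. Pham and Mai [16] add price constraints. Zhu et al. [20] prove NP-hardness with two segments and two price levels, and develop exact methods.

For many segments, the closest guarantee we know is due to Gallego and Berbeglia [11]. It has no capacity constraint and is logarithmic in the spread of the prices that would be optimal for the individual segments. That spread can be arbitrarily large even when the consideration sets have two products and all segments agree on the utilities.

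In this paper, we determine how well the CAPOP can be approximated when neither the overlap nor the number of segments is restricted. Prices are continuous and enter the utilities linearly. Our contributions are as follows:

(a) When segments differ only in their consideration sets and there is one price sensitivity, the best polynomial-time ratio is $(1+o(1))\ln\ln n$, unless P = NP. This holds however much the products differ in quality.

(b) For a general mixture, we obtain the ratio $\ln H+O(1+\sqrt{\ln\kappa})$. It does not depend on the number of segments.

(c) A ratio of $\ln H-O(\ln\ln H)$ is NP-hard to achieve for every choice of $\kappa$, $\Delta$ and $k$ such that $H$ is large and $\ln k$ exceeds a fixed power of $\ln H$.

(d) The hardness results use no capacity constraint, while the algorithm allows one. The constraint therefore does not affect the leading term of these thresholds.

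Several tools come from earlier work. The algorithm uses the logarithmic analysis of a single price [1,3,12], shifted grids [14], submodular maximization [18], and small discounts that steer customers toward expensive products (cf. [6]). The reduction passes through min-buying customers [17]. Their hardness was studied, using geometrically spread budgets, in [4,5]. Our use of label cover is in the spirit of Feige [9]. The main new steps are a submodular lower bound on revenue that loses almost nothing (Lemmas 1 and 4), an argument that the capacity costs only an additive constant (Lemma 5), and a simulation of budgets by the sizes of consideration sets (Lemma 8).

## 2. Modeling framework

The retailer has products $N=\{1,\dots,n\}$ and a capacity $c\in\mathbb Z^+$. Product $i$ has weight $w_i\in\{1,\dots,c\}$, and $w(S)=\sum_{i\in S}w_i$. A customer belongs to segment $l\in\{1,\dots,L\}$ with probability $\alpha^l>0$ and considers the set $N_l\subseteq N$. These sets are arbitrary, except that we discard products that nobody considers.

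At price $p\ge0$, product $i\in N_l$ has attraction
$$v_{li}(p)=\exp(a_{li}-\beta_{li}p),\qquad \beta_{li}>0,$$
for segment $l$. The no-purchase option has attraction one. The CAPOP is
$$z^*=\sup_{w(S)\le c,\ \boldsymbol p\ge0}R(S,\boldsymbol p),\qquad R(S,\boldsymbol p)=\sum_{l=1}^L\alpha^l\,\frac{\sum_{i\in S\cap N_l}p_iv_{li}(p_i)}{1+\sum_{i\in S\cap N_l}v_{li}(p_i)}.\tag{1}$$
An algorithm has ratio $\rho$ if it always earns at least $z^*/\rho$. For the algorithm, we count arithmetic operations and evaluations of $\exp$ and $\ln$ at unit cost.

Define
$$k=\max_l|N_l|,\qquad \kappa=\frac{\max\beta_{li}}{\min\beta_{li}},\qquad \Delta=\max_{l,l'}\ \max_{i\in N_l\cap N_{l'}}(a_{li}-a_{l'i}),$$
and let
$$H=\kappa(1+\Delta+\ln k).$$
Note that $\Delta$ compares only intercepts of the same product. If $v_{li}(p)=\exp(a_i-\beta p)$ with arbitrary qualities $a_i$, then $\kappa=1$, $\Delta=0$ and $H\le1+\ln n$.

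We first state the complexity result. Its proof is in Section 4.

**Theorem 1.** *There is an absolute constant $C$ for which the following hold, even without a capacity constraint.*

*(a) Fix $\kappa\ge1$, $\Delta\ge0$ and $k$ with $H\ge C$ and $\ln k\ge(\ln H)^C$. On instances whose three parameters are at most these values, it is NP-hard to approximate $z^*$ within $\ln H-C\ln\ln H$.*

*(b) On instances in which all the functions $v_{li}$ are identical, it is NP-hard to approximate $z^*$ within $\ln\ln n-C\ln\ln\ln n$. This remains true if prices must be chosen from a common menu of $O(\ln n)$ integers.*

Some lower bound on $k$ is needed in (a), since products do not compete for customers when $k=1$.

## 3. Solution approach

The revenue in (1) is not monotone in $S$, because cheap products take customers away from expensive ones. To control this effect, we group the products into widely separated quality classes and give each class one price. A small discount then makes a product far more attractive than all lower classes together.

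**Theorem 2.** *The CAPOP has a deterministic polynomial-time algorithm with ratio $\ln H+O(1+\sqrt{\ln\kappa})$. In particular, the ratio is $\ln(1+\ln k)+O(1)$ when $\kappa=1$ and $\Delta=0$.*

### 3.1. The algorithm

Rescale the currency so that $1\le\beta_{li}\le\kappa$. Let $a_i=\max_{l:\,i\in N_l}a_{li}$, and set
$$\delta=\frac1{2+\ln H},\qquad \lambda=\Delta+\ln\frac{k+1}{\delta},\qquad g=\big\lceil4+\sqrt{\ln\kappa}\,\big\rceil .$$
Then $\lambda>1$. With $\sigma=1+\Delta+\ln k$, we have $\ln(1/\delta)\le1+\ln H\le\sigma+\ln\kappa$. Hence $\lambda\le\sigma(2+\ln\kappa)$, and
$$\ln(\kappa\lambda)\le\ln H+O(g).\tag{2}$$

For a *shift* $\xi\in\{0,1,\dots,g+3\}$, define the scales $s_j=\lambda e^{\xi+jg}$ for $j\ge0$, and let $s_{-1}=0$. The *class* $j(i)$ of product $i$ is the least $j\ge0$ with $a_i\le s_j$. Write $s(i)=s_{j(i)}$.

Given a *multiplier* $t>0$, we charge $t\,s(i)$ for product $i$. Let
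$$V_{lj}(S)=\sum_{i\in S\cap N_l:\ j(i)\ge j}v_{li}(t\,s(i)),\qquad B_0=1,\qquad B_j=(k+1)e^{s_{j-1}}\quad(j\ge1),$$
and define
$$F_t(S)=t\sum_l\alpha^l\sum_{j\ge0}(s_j-s_{j-1})\frac{V_{lj}(S)}{B_j+V_{lj}(S)}.\tag{3}$$
The dependence on $\xi$ is suppressed.

**Lemma 1.** *The function $F_t$ is monotone and submodular, $F_t(\emptyset)=0$, and $F_t(S)/t$ is nonincreasing in $t$. Offering $S$ at the prices $t\,s(i)$ earns at least $F_t(S)$.*

**Proof.** Each term of (3) is an increasing concave function of a nonnegative additive set function, and $V_{lj}$ is nonincreasing in $t$. This gives the first statement.

The revenue from segment $l$ equals $t\sum_j(s_j-s_{j-1})\Pr[\text{a product of class at least }j\text{ is bought}]$. For $j\ge1$, a product of class below $j$ has attraction at most $e^{s_{j-1}}$. So the lower classes and the no-purchase option have total attraction at most $B_j$, which is also true for $j=0$. The probability is therefore at least $V_{lj}/(B_j+V_{lj})$. ∎

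**Lemma 2.** *Let $F$ be monotone and submodular with $F(\emptyset)=0$. With polynomially many evaluations of $F$, one can find a feasible set $S$ such that*

*(i) $F(S)\ge F(T)/2$ whenever $w(T)\le c$;*

*(ii) $F(S)\ge(1-e^{1-r})F(T)$ whenever $r>1$ and $w(T)\le c/r$.*

**Proof.** Sviridenko's algorithm [18] maximizes such a function under a knapsack constraint within a factor $1-1/e$, which gives (i).

In addition, for each $\omega\in\{w_1,\dots,w_n\}$, run the greedy rule on the products of weight at most $\omega$. The rule repeatedly selects the product with the largest marginal gain per unit weight. It stops when no product is left or the selected product does not fit. Return the best of all the sets found.

For (ii), consider the run with $\omega=\max_{i\in T}w_i$. By submodularity, adding product $i$ multiplies $(F(T)-F(S))^+$ by at most $1-w_i/w(T)\le e^{-w_i/w(T)}$. At the end, either $S\supseteq T$ or $w(S)>c-\omega\ge(r-1)w(T)$. Both cases give (ii). ∎

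**Algorithm.** Let $t_0=1/(\kappa\lambda e^{g+3})$. For each shift $\xi$ and each multiplier $t\in\{t_0,\,t_0(1+\delta),\,t_0(1+\delta)^2,\dots\}$ with $t\le2$, apply Lemma 2 to $F_t$. Return the set with the largest value found, together with its prices $t\,s(i)$.

The numbers of shifts, multipliers and classes are polynomial in the input length. Let $z>0$ be the largest value found, and put $Z=(1+\delta)^2z$. By Lemma 1, the algorithm earns at least $z$.

### 3.2. Performance guarantee

**Lemma 3.** *In any solution, lowering every price above $a_i^++\lambda$ to that value reduces the revenue by a factor of at most $1+\delta$.*

**Proof.** The function $p\,v_{li}(p)$ decreases for $p\ge1$, so no numerator in (1) decreases. A repriced product has attraction at most $e^{-\lambda}\le\delta/k$. So each denominator grows by at most $\delta$. ∎

Fix a feasible solution $(S^*,\boldsymbol p^*)$ with $p_i^*\le a_i^++\lambda$. Then $p_i^*\le2s(i)$ for every shift. Let $q_{li}$ and $q_{l0}$ be the purchase and no-purchase probabilities of segment $l$ in this solution, and let $q_i=\sum_l\alpha^lq_{li}$.

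For a given shift and $i\in S^*$, define a discount
$$\eta_i=\begin{cases}0,&j(i)=0,\\ \min\{1,\ 3s_{j(i)-1}/a_i\},&j(i)\ge1.\end{cases}$$
Put $\tau_i=(1-\eta_i)p_i^*/s(i)\in[0,2]$ and $\mu_i=s(i)q_i$, so that
$$\mu_i\tau_i=(1-\eta_i)p_i^*q_i .$$
Write $\mu(T)=\sum_{i\in T}\mu_i$. Let $S^\circ=\{i\in S^*:\eta_i<1\}$ and $t_1=e^{-g}/\kappa\ge t_0$. Call $i\in S^\circ$ *$t$-good* if $t\le\tau_i$, or if $j(i)\ge1$ and $t\le t_1$.

**Lemma 4.** *Let $t\in[t_0,2]$ and let $T$ be a set of $t$-good products. Then*
$$t\mu(T)\le2Z,\qquad\text{and}\qquad(1-e^{1-r})\,t\mu(T)\le Z\ \text{ if }r>1\text{ and }w(T)\le c/r.\tag{4}$$
*Moreover, $t_0\,\mu(S^\circ)\le2eZ$.*

**Proof.** We claim that every $t$-good product $i\in N_l$ satisfies
$$v_{li}(t\,s(i))\ge\frac{B_j\,q_{li}}{q_{l0}+\delta}\qquad\text{for }0\le j\le j(i).\tag{5}$$
If $j(i)=0$, then $t\,s(i)\le p_i^*$, and (5) follows from $v_{li}(p_i^*)=q_{li}/q_{l0}$.

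Otherwise, write $s^-=s_{j(i)-1}\ge\lambda$, and note that
$$\ln(B_{j(i)}/\delta)=s^-+\lambda-\Delta\le2s^--\Delta .$$
If $t\le\tau_i$, then $v_{li}(p_i^*)\ge q_{li}$ gives
$$\ln v_{li}(t\,s(i))\ge\eta_ia_{li}+(1-\eta_i)\ln v_{li}(p_i^*)\ge3s^--\Delta+\ln q_{li}.$$
If $t\le t_1$, then $\beta_{li}t\,s(i)\le s^-$. Also $a_i>3s^-$ because $\eta_i<1$. Hence $\ln v_{li}(t\,s(i))\ge2s^--\Delta$. In both cases $v_{li}(t\,s(i))\ge B_{j(i)}q_{li}/\delta$. Since $B_j$ increases with $j$, (5) follows.

Let $x_{lj}$ be the sum of $q_{li}$ over the products $i\in T\cap N_l$ with $j(i)\ge j$. By (5) and $q_{l0}+x_{lj}\le1$,
$$\frac{V_{lj}(T)}{B_j+V_{lj}(T)}\ge\frac{x_{lj}}{q_{l0}+\delta+x_{lj}}\ge\frac{x_{lj}}{1+\delta}.$$
Substituting in (3) gives $F_t(T)\ge t\mu(T)/(1+\delta)$. Rounding $t$ down to a multiplier tried by the algorithm loses at most another factor $1+\delta$, by Lemma 1. Lemma 2 now gives (4).

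Finally, take $t=t_0$. Every product of $S^\circ$ outside class $0$ is $t_0$-good. A product of class $0$ has price at most $1/\kappa$, so its attraction is at least $e^{a_{li}-1}\ge v_{li}(p_i^*)/e$. Thus (5) holds throughout $S^\circ$ with an extra factor $1/e$ on the right. The same computation gives $t_0\,\mu(S^\circ)\le2eZ$. ∎

Integrating the first inequality in (4) would lose a constant factor. The next lemma avoids this loss. The idea is that, for most $t$, the products with $\tau_i$ close to $t$ occupy only a small part of the capacity.

**Lemma 5.** *For every shift,*
$$\sum_{i\in S^*}(1-\eta_i)p_i^*q_i\le(\ln(\kappa\lambda)+g+20)Z,\tag{6}$$
$$\sum_{i\in S^*:\ j(i)\ge1}(1-\eta_i)p_i^*q_i\le2(\ln\kappa+g+2)Z.\tag{7}$$

**Proof.** Let $Q(t)=\mu(\{i\in S^\circ:\tau_i\ge t\})$. The left side of (6) equals $\int_0^2Q(t)\,dt$. By Lemma 4, the integral over $[0,t_0]$ is at most $2eZ$.

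Put $u(x)=e^xQ(e^x)/Z$. By (4), and because $Q(t)=0$ for $t>2$, we have $u(x)\le2$ for all $x\ge\ln t_0$.

Fix $r>1$ and let $T_x=\{i\in S^\circ:e^x\le\tau_i<e^{x+r}\}$. Since $\int w(T_x)\,dx\le rc$, the set of $x$ with $w(T_x)>c/r$ has measure at most $r^2$. For every other $x\in[\ln t_0,\ln2]$, the two inequalities in (4) give $e^x\mu(T_x)/Z\le1+2e^{1-r}$. Therefore
$$u(x)=\frac{e^x\mu(T_x)}Z+e^{-r}u(x+r)\le1+8e^{-r}.$$
Taking $r=\ln(8/y)$ for $y\in(0,1)$, we see that $u>1+y$ on a subset of $[\ln t_0,\ln 2]$ of measure at most $\ln^2(8/y)$. Hence
$$\int_{t_0}^2Q(t)\,dt=Z\int_{\ln t_0}^{\ln2}u(x)\,dx\le Z\Big(\ln\frac2{t_0}+\int_0^1\ln^2\frac8y\,dy\Big).$$
The last integral is below $10.5$. Since $3+\ln2+10.5+2e<20$, this proves (6).

For (7), restrict $Q$ to the products outside class $0$. Those in $S^\circ$ are all $t_1$-good, so the integral over $[0,t_1]$ is at most $2Z$. By (4), the integral over $[t_1,2]$ is at most $2Z\ln(2/t_1)$. ∎

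**Proof of Theorem 2.** It remains to bound the revenue given up by the discounts. Let $P=\{i\in S^*:a_i>\lambda e^4\}$. Whenever $j(i)\ge1$ under shift $\xi$, put
$$d_i(\xi)=\ln(a_i/s_{j(i)-1})\in(0,g].$$
This number is congruent to $\ln(a_i/\lambda)-\xi$ modulo $g$, and $\eta_i=\min\{1,3e^{-d_i(\xi)}\}$.

First consider the shifts $0$ and $2$. Under both, every $i\in P$ is outside class $0$. Since $g\ge4$, at least one of $d_i(0)$ and $d_i(2)$ exceeds $2$, and for that shift $\eta_i<1/2$. Applying (7) to both shifts gives
$$\sum_{i\in P}p_i^*q_i\le8(\ln\kappa+g+2)Z.\tag{8}$$

Next consider the $g$ shifts $4,\dots,g+3$. Products outside $P$ have class $0$ and receive no discount. For $i\in P$, those values $d_i(\xi)$ that are defined are positive and differ from one another by nonzero integers. So the discounts of $i$ over these shifts sum to at most $\sum_{m\ge0}\min\{1,3e^{-m}\}<3$.

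Averaging (6) over these shifts and using (8) and (2), we obtain
$$R(S^*,\boldsymbol p^*)\le\Big(\ln(\kappa\lambda)+g+20+\frac{24(\ln\kappa+g+2)}g\Big)Z\le(\ln H+O(g))Z.$$
By Lemma 3, $z^*\le(1+\delta)^3(\ln H+O(g))\,z$. Since $\delta\ln H\le1$, this is $(\ln H+O(g))\,z$. ∎

The proof of Lemma 1 also shows that rounding each price down by at most a fraction $\theta$ leaves a revenue of at least $(1-\theta)z$. The algorithm can therefore be used with discrete price levels when the menus contain such roundings. We claim no guarantee for arbitrary menus.

## 4. Proof of the hardness result

The reduction has three steps. We build a set system, use it to define a market of min-buying customers with budgets, and then simulate that market by logit customers.

### 4.1. A set system

A *label cover* instance consists of a bipartite graph, alphabets $\Sigma$ and $\Sigma'$ for its left and right vertices, and a map $f_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $f_e$ sends the label of its left endpoint to the label of its right endpoint.

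We use the theorem of Moshkovitz and Raz [15]. For any $\nu>1$, which may depend on $m$, a 3-CNF formula of size $m$ reduces to a label cover instance with a graph of size $\mathrm{poly}(m,\nu)$ and alphabets of size at most $\exp(\mathrm{poly}(\nu))$. The reduction takes time polynomial in these sizes. If the formula is satisfiable, all edges can be satisfied. Otherwise, no labeling satisfies more than a fraction $1/\nu$ of them.

We also use standard *pairwise independent sampling*. To draw $\nu$ entries from a list of length $J$, take a prime $q\ge\max\{J,\nu\}$ and a uniform seed $(x_1,x_2)\in\mathbb Z_q^2$. Output the entries in positions $((x_1+ix_2)\bmod q)\bmod J$ for $i=1,\dots,\nu$. The draws are pairwise independent, and each takes each position with probability between $1/(2J)$ and $2/J$.

**Lemma 6.** *There is a constant $C_0\ge1$ with the following property. Given a 3-CNF formula of size $m$ and an integer $1/\varepsilon\ge2$, one can construct in time $\mathrm{poly}(m)\exp(\varepsilon^{-C_0})$ a ground set $U$ and two lists of subsets of $U$, called own sets and decoy sets. Each subset has size at most $\exp(\varepsilon^{-C_0})$, and:*

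*(i) if the formula is satisfiable, some $T\subseteq U$ meets every own set and at most a fraction $\varepsilon$ of the decoy sets;*

*(ii) otherwise, every $T\subseteq U$ that meets at least a fraction $\varepsilon$ of the own sets meets at least a fraction $1-\varepsilon$ of the decoy sets.*

**Proof.** Take the label cover instance with $\nu=80\varepsilon^{-4}$. Add unused labels to $\Sigma'$ so that $r=\varepsilon|\Sigma'|/2$ is an integer. Let $U$ consist of the pairs $(u,\sigma)$, where $u$ is a left vertex and $\sigma\in\Sigma$. Write $u(e)$ for the left endpoint of $e$. Each edge $e$ contributes the own set $\{u(e)\}\times\Sigma$.

A *test* is generated as follows. Let $u'$ be the right endpoint of a uniform edge. Draw edges $e_1,\dots,e_\nu$ incident to $u'$ by pairwise independent sampling, using the same prime for all $u'$. Draw $\sigma'\in\Sigma'$ uniformly. The test is the set
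$$\{(u(e_i),\sigma):\ 1\le i\le\nu,\ f_{e_i}(\sigma)=\sigma'\}.$$
Enumerating all random choices gives a list of tests. A decoy set is the union of $r$ tests drawn from this list by pairwise independent sampling, and we list one decoy set per seed. The bounds on time and size follow.

For (i), let $T$ be the set of (left vertex, label) pairs of a satisfying labeling. It meets a test only if $\sigma'$ is the label of $u'$. So it meets a random decoy set with probability at most $2r/|\Sigma'|=\varepsilon$.

For (ii), choose one label $\sigma(u)$ with $(u,\sigma(u))\in T$ for each $u$ that has one. Give each edge $e$ at such a vertex the *color* $f_e(\sigma(u))$. At least a fraction $\varepsilon$ of the edges are colored. For the edges $e_1,\dots,e_\nu$ of a random test, let

- $X$ be the number of indices $i$ with $e_i$ colored;
- $K$ be the number of distinct colors that appear;
- $Y$ be the number of ordered pairs $(i,i')$, including $i=i'$, whose edges have the same color.

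Then $\mathbb EX\ge\varepsilon\nu/2$. Two independent uniform edges at $u'$ share a color with probability at most the largest fraction of edges at $u'$ that have one color. The expectation of this fraction is at most $1/\nu$, since we may label each right vertex by its most frequent color. Hence $\mathbb EY\le\nu+4\nu^2/\nu=5\nu$.

By the Cauchy–Schwarz inequality, $X^2\le KY$, and therefore $(\mathbb EX)^2\le\mathbb EK\cdot\mathbb EY$. This gives $\mathbb EK\ge\varepsilon^2\nu/20=4\varepsilon^{-2}$. The set $T$ meets the test whenever $\sigma'$ is one of the $K$ colors. So it meets at least a fraction $4\varepsilon^{-2}/|\Sigma'|$ of the tests.

Among the $r$ tests in a random decoy set, the number met by $T$ thus has mean at least $1/\varepsilon$. Its variance is at most its mean, by pairwise independence. Chebyshev's inequality shows that it is zero with probability at most $\varepsilon$. ∎

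### 4.2. Min-buying customers

Let $\mathcal B$ be a finite set of positive budgets with least element $b_0$. Let $b\in\mathcal B$ be random with
$$\Pr[b\ge b']=b_0/b'\qquad(b'\in\mathcal B),$$
and write $\bar b=\mathbb Eb$.

The *items* are the elements of $\mathcal B\times U$. A customer independently draws a budget $b$, a uniform own set $O$ and a uniform decoy set $D$. She considers the items in
$$A=(\{b\}\times O)\ \cup\ (\{b'\in\mathcal B:b'<b\}\times D).$$
A *price list* $\tau$ assigns to each item a value in $\mathcal B\cup\{\infty\}$. The customer pays $\tau(A)=\min_{x\in A}\tau(x)$ if $\tau(A)\le b$, and pays nothing otherwise. Let $M^*$ be the largest expected payment over all price lists.

**Lemma 7.** *If the formula is satisfiable, then $M^*\ge(1-\varepsilon)\bar b$. Otherwise, $M^*\le b_0+2\varepsilon\bar b$.*

**Proof.** In the first case, take $T$ from Lemma 6(i). Price the item $(b',\omega)$ at $b'$ if $\omega\in T$, and at $\infty$ otherwise. The customer pays $b$ whenever $D$ misses $T$.

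In the second case, fix $\tau$ and let $T_{b'}=\{\omega\in U:\tau(b',\omega)\le b'\}$. Let $b^*$ be the least budget for which $T_{b^*}$ meets at least a fraction $\varepsilon$ of the own sets. Let $b(D)$ be the least budget $b'$ such that some item $(b'',\omega)$ with $b''<b'$ and $\omega\in D$ has price at most $b'$. Either value is $\infty$ if no such budget exists. Put $\theta=\min\{b^*,b(D)\}$, which is independent of $b$.

Consider two events:

1. $b<b^*$ and $O$ meets $T_b$.
2. $b^*<\infty$ and $D$ misses $T_{b^*}$.

Given $b$, each has probability at most $\varepsilon$, by the choice of $b^*$ and by Lemma 6(ii). Together they contribute at most $2\varepsilon\bar b$ to the expected payment.

Suppose that neither event occurs. If $b<\theta$, no item of $A$ is affordable. If $b=\theta$, the payment is at most $\theta$. If $b>\theta$, the decoy part of $A$ contains an item of price at most $\theta$, whether $\theta=b^*$ or $\theta=b(D)$. So the payment is at most $\theta$ when $b\ge\theta$ and is zero otherwise. For every finite value of $\theta$, we have $\theta\Pr[b\ge\theta]=b_0$. ∎

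### 4.3. From budgets to consideration sets

A logit customer who considers $2^d$ equally priced copies of a product behaves as if its utility were larger by $d\ln2$. We use this to express a large budget as a large consideration set. The difficulty is that the retailer may price the copies differently. We show that, with high probability, such pricing cannot make an item look much more expensive to a customer who sees more copies.

In this subsection, $\log$ has base two. Given $\kappa$, $\Delta$ and $k$ as in Theorem 1(a), set
$$\varepsilon=1/\lceil\ln^2H\rceil,\qquad h=\lfloor\max\{\Delta,\ln k\}\rfloor .$$
Let $\Lambda$ be the least power of two that is at least $2H\exp(\varepsilon^{-C_0})$, and put
$$\gamma=4\log\Lambda,\qquad G=\gamma/\varepsilon .$$
Then $G=(\ln H)^{O(1)}$. If $C$ is large enough, the hypotheses $H\ge C$ and $\ln k\ge(\ln H)^C$ give $G\le h$ and $\Lambda2^{\ln k}\le k$.

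Use the budgets
$$\mathcal B=\{G^2/j:\ j\in\mathbb Z,\ G\le j\le\kappa G\}\ \cup\ \{G,G+1,\dots,h\}.$$
Since $|\mathcal B|\le\kappa G+h\le2H$, the numbers $|\mathcal B|$, $|A|$ and $h$ are all at most $\Lambda$.

For $b\in\mathcal B$, define
$$\beta_b=\max\{1,G/b\},\qquad d_b=\begin{cases}(b-G)^+,&\ln k\ge\Delta,\\0,&\ln k<\Delta,\end{cases}\qquad a_b=\beta_bb-d_b .$$
Then $G\le\beta_bb\le h$. The integer $d_b$ is nondecreasing in $b$, the number $\beta_b$ is nonincreasing, and $\beta_b=1$ whenever $d_b>0$.

Each item $x$ gives $2^{d_h}$ products $(x,y)$, where $0\le y<2^{d_h}$. Let $I_b(y)$ be the block of the $2^{d_b}$ indices $y'$ with $\lfloor y'/2^{d_b}\rfloor=\lfloor y/2^{d_b}\rfloor$. A logit customer draws $(A,b)$ as in Section 4.2, and an independent uniform index $y$. She considers the products in $A\times I_b(y)$, each with attraction $2^{a_b-\beta_bp}$ at price $p$. Each outcome of these draws is a segment. There is no capacity constraint.

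This instance respects the three bounds. Its consideration sets have size at most $\Lambda2^{\ln k}\le k$, and $1\le\beta_b\le\kappa$. If $\ln k\ge\Delta$, then $a_b=G$ for all $b$. Otherwise $G\le a_b\le h\le\Delta$.

**Lemma 8.** *The logit instance satisfies $(1-2\varepsilon)M^*\le z^*\le M^*+3\varepsilon\bar b$. If $\kappa=1$, prices in $\{0,\dots,h\}$ suffice for the lower bound.*

**Proof.** For the lower bound, take an optimal price list $\tau$. Offer all copies of each item $x$ with $\tau(x)<\infty$ at the price $(1-\varepsilon)\tau(x)$. If $\tau(A)\le b$, the considered copies of a cheapest item have total attraction at least
$$2^{\varepsilon\beta_bb}\ge2^\gamma\ge1/\varepsilon .$$
So the customer buys with probability at least $1-\varepsilon$, and any purchase costs at least $(1-\varepsilon)\tau(A)$. If $\kappa=1$, the budgets are integers and $\beta_b=1$. The integer prices $\tau(x)-\gamma\ge(1-\varepsilon)\tau(x)$ then give the same estimates.

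For the upper bound, fix arbitrary prices $p(x,y)$, with the value $\infty$ for products that are not offered. Define the *effective price* $\pi_b(x,y)$ by
$$2^{-\pi_b(x,y)}=2^{-d_b}\sum_{y'\in I_b(y)}2^{-p(x,y')} .$$
Either the block is a singleton or $\beta_b=1$. In both cases, the copies of $x$ in $I_b(y)$ have total attraction
$$W_b(x,y)=2^{\beta_b(b-\pi_b(x,y))}.$$
For each $y$, define a price list by letting $\tau_y(x)$ be the least $b\in\mathcal B$ with $W_b(x,y)\ge2^{-\gamma}$, or $\infty$ if there is none. We compare the logit revenue with the min-buying payment under $\tau_y$.

Fix $(A,b)$. Call $y$ *exceptional* if
$$\pi_b(x,y)>\pi_{b'}(x,y)+\gamma/\beta_b\qquad\text{for some }x\in A\text{ and some budget }b'\le b .$$
If $d_b=0$, no $y$ is exceptional. Otherwise $\beta_b=1$, and the blocks for $b'$ divide $I_b(y)$ into equal parts. Conditional on $I_b(y)$, the mean of $2^{-\pi_{b'}(x,y)}$ is therefore $2^{-\pi_b(x,y)}$. By Markov's inequality and a union bound, $y$ is exceptional with probability at most $\Lambda^22^{-\gamma}=\Lambda^{-2}$.

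Now fix $y$ as well. Let $W=\sum_{x\in A}W_b(x,y)$, and let $\rho$ be the expected revenue from this customer. If $W=0$, then $\rho=0$, so assume $W>0$. Given a purchase, a product with attraction $v$ is chosen with probability $v/W$ and has price $(a_b-\log v)/\beta_b$. This choice has entropy at most $\log(\Lambda2^{d_b})$. So the mean price paid is at most $b+\log(\Lambda/W)/\beta_b$, and
$$\rho\le\min\{1,W\}\Big(b+\frac{\log(\Lambda/W)}{\beta_b}\Big)\le\frac{2\Lambda\min\{1,W\}+1}{\beta_b}.\tag{9}$$
The last step uses $\beta_bb+\log\Lambda\le2\Lambda$ and $\min\{1,W\}\log(1/W)\le1$. We distinguish three cases.

1. Exceptional indices contribute at most $\Lambda^{-2}(2\Lambda+1)/\beta_b\le1/\beta_b$ to the mean of $\rho$ over $y$.

2. If $\tau_y(A)>b$, then $W<\Lambda2^{-\gamma}=\Lambda^{-3}$, and (9) gives $\rho\le2/\beta_b$.

3. Suppose that $y$ is not exceptional and that $b'=\tau_y(A)\le b$. Let $x\in A$ attain this minimum. Then $\pi_{b'}(x,y)\le b'+\gamma/\beta_{b'}$, and hence $\pi_b(x,y)\le b'+2\gamma/\beta_b$. Thus $\log W\ge\beta_b(b-b')-2\gamma$, and the first inequality in (9) gives
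$$\rho\le b'+(2\gamma+\log\Lambda)/\beta_b .$$

On average over $y$, the revenue $\rho$ therefore exceeds the min-buying payment under $\tau_y$ by at most $3\gamma/\beta_b\le3\varepsilon b$. Now average over $(A,b)$. Since $y$ is independent of $(A,b)$, and each price list $\tau_y$ earns at most $M^*$, we obtain $z^*\le M^*+3\varepsilon\bar b$. ∎

**Proof of Theorem 1.** Summing over consecutive budgets $b'<b''$, we have
$$\bar b/b_0=1+\sum(1-b'/b'').$$
Each ratio $b''/b'$ is at most $1+1/G\le1+\varepsilon$. So each term of the sum lies between $\ln(b''/b')/(1+\varepsilon)$ and $\ln(b''/b')$. Also $h/b_0=h\lfloor\kappa G\rfloor/G^2$ lies between $H/(6G)$ and $H$. Hence
$$\ln H-O(\ln\ln H)\le\bar b/b_0\le1+\ln H .$$

By Lemmas 7 and 8, a satisfiable formula gives
$$z^*\ge(1-3\varepsilon)\bar b\ge b_0\big(\ln H-O(\ln\ln H)\big),$$
while an unsatisfiable formula gives
$$z^*\le b_0+5\varepsilon\bar b\le b_0\big(1+O(1/\ln H)\big).$$
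The ratio of these bounds is $\ln H-O(\ln\ln H)$. For fixed $\kappa$, $\Delta$ and $k$, the construction takes polynomial time. This proves (a).

For (b), take $\kappa=1$, $\Delta=0$ and $k=m$, the size of the formula. Then $H=1+\ln m$, and the hypotheses on $H$ and $k$ hold for large $m$. Every attraction function equals $2^{G-p}$. We have $1/\varepsilon=O((\ln\ln m)^2)$, so $\exp(\varepsilon^{-C_0})=m^{o(1)}$. Moreover, $2^{d_h}\le m$. The construction therefore still takes polynomial time.

The number of products is polynomial in $m$, and it is at least $2^{h-G}\ge\sqrt m$ for large $m$. Thus $\ln H=\ln\ln n+O(1)$, and the gap is $\ln\ln n-O(\ln\ln\ln n)$. By Lemma 8, the same gap holds when prices are restricted to $\{0,\dots,h\}$, where $h=O(\ln n)$. ∎

## 5. Conclusion

With continuous prices and a common price sensitivity, arbitrary overlap of consideration sets in one MNL model leads to the approximation threshold $(1+o(1))\ln\ln n$. For general mixtures, under the condition on $k$ in Theorem 1(a), the threshold is $(1+o(1))\ln H$. In both cases it is attained by charging one price per quality class and choosing the assortment by submodular maximization. The results are asymptotic, and we have not optimized the additive constants. The exact second-order terms remain open.
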